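\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb,named}
\def\ar{\leftarrow}
\def\no{\mathit{not}\ }
\def\sneg{{\sim}}
\def\ex{\hbox{\sc Exist}}
\def\Sig{\Sigma_2^p}
\def\Node{\mathit{Node}}
\def\Leaf{\mathit{Leaf}}

\begin{document}

\title{Templates with Strong Negation Reach Every Polynomial-Time Turing Degree in $\Sig$, while Finite-Domain Rule Heads Obey a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Templates with Strong Negation}
\institute{}
\maketitle

\begin{abstract}
Strong negation can be read as notation for Boolean intensional functions. A program assembled from copies of finitely many templates is then a two-valued constraint satisfaction instance with a stability requirement, and one may ask for an analogue of Schaefer's dichotomy. We show that there is none unless P${}={}$NP. For every problem in NP there are six nondisjunctive templates with strong negation for which answer set existence is equivalent to that problem under polynomial-time Turing reductions. With disjunction, the same holds for every problem in $\Sig$. A dichotomy does hold when the templates serve as heads of otherwise ordinary variable-free rules. Using the theorem of Bulatov and Zhuk, we show that, over every finite domain, stable model existence is then NP-complete or $\Sig$-complete, according to a decidable condition. Unless NP${}={}$coNP, this condition tells us exactly which heads allow a polynomial-time translation into nondisjunctive programs with strong negation.
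\end{abstract}

\section{Introduction}

A large answer set program often consists of many copies of a few small ones. For instance, the rules
\begin{equation}\label{inertia}
 q\ar p,\ \no\sneg q \qquad\qquad \sneg q\ar\sneg p,\ \no q
\end{equation}
express inertia, and an action description contains one copy of them for each Boolean fluent and each step. We call such a small program a \emph{template}. A copy, or \emph{instance}, is obtained by substituting atoms for its atoms.

Bartholomew and Lee~[2013] showed that, for complete sets of literals, $p$ and $\sneg p$ can be understood as the equations $p=1$ and $p=0$ about a Boolean intensional function. Minimality of an answer set then becomes uniqueness of the model of a reduct. Thus \eqref{inertia} is a constraint on a pair of two-valued unknowns, and a union of instances is a constraint network whose solutions must also be stable. They also translated non-Boolean functions into programs with strong negation, so that ASP solvers can compute them. That translation is limited to \emph{plain} formulas, in which no atomic formula relates two intensional functions.

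This view suggests two questions. How does the cost of finding an answer set depend on the templates? And which non-plain constraints can still be handled by a solver for nondisjunctive programs? For classical constraints the first question has a complete answer. Every finite set of relations gives a problem that is in P or NP-complete, over two values \cite{schaefer} and over any finite domain \cite{bulatov,zhuk}. We answer both questions for stable models.

\begin{itemize}
\item Boolean functions already produce every possible complexity. Each problem in NP is equivalent, under polynomial-time Turing reductions, to answer set existence for six nondisjunctive templates with strong negation. Each problem in $\Sig$ is equivalent to answer set existence for six disjunctive ones. If P${}\ne{}$NP, then there is no dichotomy, and tractability of a set of templates is undecidable.

\item Suppose instead that all ordinary variable-free rules are available, and that the templates may be used as their heads. Over every finite domain, and with no plainness assumption on the templates, stable model existence is NP-complete or $\Sig$-complete. The dividing line is decidable. On the first side there is a polynomial-time translation into nondisjunctive programs with strong negation. On the second side there is none unless NP${}={}$coNP.
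\end{itemize}

The difficulty in the first result is that substitutions are arbitrary. A many-valued unknown is easily written as a row of Boolean ones, but an input is free to permute the rows or overlap them in single atoms. Such overlaps ordinarily make the problem NP-hard. We use stability to make them harmless.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:rich} proves the first result and Section~\ref{sec:heads} the second. Section~\ref{sec:related} compares them with earlier classifications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Functional Stable Models and Strong Negation}

We use the variable-free case of the semantics of Bartholomew and Lee~[2012; 2019]. Fix a finite domain $D$ containing $0$ and $1$. An \emph{interpretation} maps constants to elements of $D$. An atomic formula is $R(c_1,\dots,c_r)$, where $R\subseteq D^r$ is a fixed relation and the $c_i$ are constants. Those of the form $c=a$, with $a\in D$, are \emph{plain}. Formulas are built with $\bot,\land,\lor,\to$, and $\neg F$ stands for $F\to\bot$.

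The \emph{reduct} $F^I$ results from putting $\bot$ in place of every maximal subformula that is false in $I$. An interpretation $I$ of the constants occurring in $F$ is a \emph{stable model} if it is the unique model of $F^I$. A \emph{rule}
\begin{equation}\label{rule}
 H\ar A_1,\dots,A_k,\ \no A_{k+1},\dots,\no A_l,
\end{equation}
where the $A_i$ are plain, stands for the corresponding implication. A program is a finite conjunction of rules. If $I$ satisfies a program, then the reduct is equivalent to the conjunction of the formulas
\begin{equation}\label{reduct}
 A_1\land\dots\land A_k\to H^I
\end{equation}
over the rules whose bodies are true in $I$.

When $D=\{0,1\}$ we call the constants \emph{atoms}, and write $p$ for $p=1$ and $\sneg p$ for $p=0$. A program whose heads are disjunctions of literals is then a program with strong negation in the sense of \cite{gl}. It is \emph{nondisjunctive} if each head is a literal or $\bot$. We consider coherent sets of literals only, and identify the complete ones with interpretations. A complete set is an answer set iff it is a stable model [Bartholomew and Lee, 2013, Theorem~1].

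\subsection{Review: The Dichotomy for Constraint Satisfaction}\label{ssec:csp}

Let $\mathbb A$ be a finite set $A$ with finitely many relations. The problem CSP$(\mathbb A)$ asks whether a conjunction of these relations, applied to variables, is satisfiable. A \emph{polymorphism} is a map $f:A^n\to A$ that, applied coordinatewise to $n$ tuples of any of the relations, returns a tuple of that relation. A map is \emph{cyclic} if $n\ge2$ and $f(u_1,\dots,u_n)=f(u_2,\dots,u_n,u_1)$. We use the following facts in Section~\ref{sec:heads} only.
\begin{itemize}
\item If $\mathbb A$ has a cyclic polymorphism, then CSP$(\mathbb A)$ is in P \cite{bulatov,zhuk}, and $\mathbb A$ has a cyclic polymorphism of every prime arity greater than $|A|$ \cite{bk}.
\item Otherwise CSP$(\mathbb A)$ is NP-complete \cite{bjk,bk}.
\end{itemize}

\subsection{Templates}

A \emph{template} is a formula $F(c_1,\dots,c_r)$, where $c_1,\dots,c_r$ lists its constants. An \emph{instance} is obtained by substituting constants, not necessarily distinct, for $c_1,\dots,c_r$. Let $\Gamma$ be a finite set of templates. A \emph{system} over $\Gamma$ is a finite set of instances of members of $\Gamma$, understood as their conjunction. By $\ex(\Gamma)$ we denote the problem of deciding whether a given system over $\Gamma$ has a stable model. It is always in $\Sig$, and it is in NP when the templates are nondisjunctive programs with strong negation.

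\section{Representing Arbitrary Problems Using Strong Negation}\label{sec:rich}

Throughout this section $D=\{0,1\}$.

\begin{theorem}\label{thm:rich}
For every language $L\subseteq\{0,1\}^*$ in $\Sig$ there is a set $\Gamma$ of six templates, each a program with strong negation, such that
{\sc (I)} $L$ is polynomial-time many-one reducible to $\ex(\Gamma)$, and
{\sc (II)} $\ex(\Gamma)$ is decidable in polynomial time with nonadaptive queries to $L$.
If $L$ is in {\rm NP}, the templates can be chosen nondisjunctive. In both cases all answer sets of systems over $\Gamma$ are complete.
\end{theorem}

By the last sentence, it does not matter whether the systems are read as traditional programs or as descriptions of Boolean functions. The theorem gives, for instance, templates that are equivalent to graph isomorphism, and others that are equivalent to factoring.

\begin{corollary}\label{cor:ladner}
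Assume {\rm P}${}\ne{}${\rm NP}, and let $\Gamma$ range over finite sets of nondisjunctive programs with strong negation.
{\sc (I)} For some $\Gamma$, the problem $\ex(\Gamma)$ is neither in {\rm P} nor {\rm NP}-complete.
{\sc (II)} It is undecidable, given $\Gamma$, whether $\ex(\Gamma)$ is in {\rm P}.
\end{corollary}

The proof passes through an intermediate kind of problem, in which every unknown has several components. Section~\ref{ssec:rows} expresses such problems by Boolean templates, and Section~\ref{ssec:comp} expresses $L$ by such a problem.

\subsection{Describing Templates by Closed Sets}

A \emph{table} on a set $P$ of positions assigns to every $t\in\{0,1\}^P$ a family $\mathcal C_t$ of subsets of $P$ with $P\in\mathcal C_t$. Suppose that every template comes with a table on its argument positions. Let $I$ be an interpretation of the atoms of a system. We say that a set $U$ of these atoms is \emph{closed} for $I$ if, for every instance, with arguments $(x_i)_{i\in P}$,
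\[
 \{i : x_i\in U\}\in\mathcal C_t,\qquad\text{where } t=(I(x_i))_{i\in P}.
\]
The set of all atoms is closed. Any other closed set is called \emph{proper}. The next lemma adapts the construction of programs from countermodels in \cite{cf}.

\begin{lemma}\label{lem:table}
With every table one can associate a program with strong negation so that the answer sets of any system over these programs are exactly the interpretations that have no proper closed set. If every $\mathcal C_t$ is closed under intersection, the program is nondisjunctive.
\end{lemma}

\begin{proof}
Write $p^1$ for $p$ and $p^0$ for $\sneg p$. For each $i\in P$ include the rule $\bot\ar\no p_i,\ \no\sneg p_i$, so that answer sets are complete. For each $t$, describe membership in $\mathcal C_t$ by clauses $\bigwedge_{i\in G}u_i\to\bigvee_{j\in H}u_j$. Since $P\in\mathcal C_t$, every $H$ is nonempty. If $\mathcal C_t$ is closed under intersection, the clauses can be chosen Horn. For each clause include
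\[
 \bigvee_{j\in H}p_j^{t_j}\ \ar\ p_i^{t_i}\ (i\in G),\ \ \no p_i^{1-t_i}\ (i\in P).
\]
In the Gelfond--Lifschitz reduct relative to a complete set $I$, an instance retains exactly the rules for the tuple $t$ of values of its arguments. Hence a subset of $I$ satisfies the reduct iff its set of atoms is closed for $I$. \qed
\end{proof}

\subsection{Eliminating Compound Unknowns in Favor of Single Atoms}\label{ssec:rows}

A \emph{detector} has a finite nonempty set of \emph{flags} and finitely many \emph{types}. Each type $\tau$ has an arity $r\ge1$. For each $y\in\{0,1\}^r$ it also has a set $\varphi_{\tau,y}$ of clauses in the propositional variables $\beta(i)$, where $\beta$ is a flag and $1\le i\le r$. The detector is \emph{Horn} if all these clauses are.

A \emph{network} is a finite set of \emph{cells} $\tau(v_1,\dots,v_r)$, whose arguments are called \emph{vertices}. A \emph{marking} $y$ assigns a bit to each vertex. Let $\Phi_y$ be the union, over all cells, of $\varphi_{\tau,(y(v_1),\dots,y(v_r))}$ with $\beta(i)$ renamed to $\beta(v_i)$. The network \emph{fires} if $\Phi_y$ is unsatisfiable for some marking $y$. Connectedness of networks and of systems refers to shared vertices and shared atoms.

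\begin{proposition}\label{prop:rows}
For every detector there is a set $\Gamma$ of programs as in Lemma~\ref{lem:table}, one for each type and nondisjunctive if the detector is Horn, such that
{\sc (I)} deciding whether a connected network fires is polynomial-time many-one reducible to $\ex(\Gamma)$, and
{\sc (II)} $\ex(\Gamma)$ is decidable in polynomial time with nonadaptive queries asking whether a network fires.
\end{proposition}

Number the flags $1,\dots,b$ and let $m=b+3\ge4$. A vertex will be represented by a \emph{row} of $m$ atoms, with positions $0,\dots,m-1$. An interpretation gives each row a \emph{word} in $\{0,1\}^m$. The \emph{weight} of a word is its number of ones. The two \emph{value words} are
\[
 \omega_0=1\cdots10,\qquad \omega_1=1\cdots11 .
\]
Both have weight at least $3$.

Define a tournament on the positions by letting $i\to j$ whenever $i<j$, except that the arc between $0$ and $m-1$ is directed as $m-1\to0$. It is strongly connected. It also has no nontrivial automorphism, because at most two positions share an out-degree, and an automorphism of a tournament cannot exchange two vertices.

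The \emph{quiet} sets of positions for a word are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
word & quiet sets\\ \hline
weight at most $1$ & $\emptyset$\\
weight $2$, with ones at $i$ and $j$, where $i\to j$ & $\{i\}$\\
a value word & $\{0\}\cup S$, for every $S\subseteq\{1,\dots,b\}$\\
any other word, with its first one at $i$ & $\{i\}$\\ \hline
\end{tabular}
\end{center}

The table for a type $\tau$ of arity $r$ has $rm$ positions, arranged in $r$ rows. For a tuple $t$ of $r$ words, $\mathcal C_t$ consists of the set of all positions and the sets that satisfy two conditions:
\begin{itemize}
\item the part in each row is quiet for the word of that row;
\item if $t=(\omega_{y_1},\dots,\omega_{y_r})$, then $\varphi_{\tau,y}$ is satisfied, where $\beta(i)$ is taken to be true iff the set contains position $\beta$ of row $i$.
\end{itemize}
For a Horn detector these families are closed under intersection. Let $\Gamma$ consist of the programs that Lemma~\ref{lem:table} associates with the tables.

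Fix a system, an interpretation and a closed set $U$. We call an instance \emph{full} if all its atoms are in $U$. Every row of an instance that is not full has the following properties, which can be read off the list of quiet sets.
\begin{itemize}
\item[(Q1)] If the row has an atom in $U$, then that atom has value $1$, and the row has another atom of value $1$ that is not in $U$.
\item[(Q2)] If the word of the row has weight at least $2$, then the row has an atom in $U$.
\end{itemize}

We first deal with systems that are held together by one atom. A \emph{split} of a connected system is a partition of its instances into two nonempty systems that share exactly one atom. Both parts of a split are connected.

\begin{lemma}\label{lem:split}
If $X_1,X_2$ is a split of $X$, then $X$ has an answer set iff $X_1$ or $X_2$ has one.
\end{lemma}

\begin{proof}
Let $x$ be the shared atom. Suppose that $X_1$ has an answer set, and extend it by giving all other atoms the value $0$. A closed set $U$ contains all atoms of $X_1$, and in particular $x$. No atom of $X_2$ other than $x$ has value $1$. By (Q1), every instance of $X_2$ with an atom in $U$ is full. Since $X_2$ is connected, $U$ contains all atoms. So the extension is an answer set of $X$.

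Conversely, suppose that neither part has an answer set, and take any interpretation of $X$. Its restrictions have proper closed sets $U_1$ and $U_2$. If $x\in U_1$, then $U_1$ together with all atoms of $X_2$ is a proper closed set of $X$. The case $x\in U_2$ is symmetric. In the remaining case $U_1\cup U_2$ is a proper closed set. \qed
\end{proof}

We call a system \emph{regular} if every row consists of $m$ distinct atoms, and any two rows, in the same instance or not, are disjoint or equal as tuples.

\begin{lemma}\label{lem:irregular}
A connected system that has no split and is not regular has an answer set.
\end{lemma}

\begin{proof}
Suppose first that some row repeats an atom $x$. Give $x$ the value $1$ and all other atoms the value $0$, and let $U$ be closed. By (Q1), every instance with an atom in $U$ is full. By (Q2), the instance containing the repetition has an atom in $U$. By connectedness, $U$ contains all atoms.

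Now suppose that no row repeats an atom. Each row $\rho$ then induces a tournament $\to_\rho$ on its atoms. Take two rows $\rho\ne\sigma$ that intersect. We claim that there are atoms $x,x'$ such that
\begin{equation}\label{mismatch}
 x\to_\rho x',\qquad x \text{ occurs in } \sigma,\qquad x\to_\sigma x' \text{ does not hold}.
\end{equation}
Otherwise the set of common atoms would be closed under $\to_\rho$. By strong connectivity the two rows would have the same atoms, and hence the same tournament. As the tournament has no nontrivial automorphism, this would give $\rho=\sigma$.

Give $x$ and $x'$ the value $1$ and all other atoms the value $0$, and let $U$ be closed. The only quiet set for the word of $\rho$ consists of the position of $x$. So $x\in U$, whether or not the instance of $\rho$ is full.

The instance of $\sigma$ is full. If it were not, then by (Q1) the row $\sigma$ would contain $x'$, and its only atom in $U$ would be $x$. This is quiet only if $x\to_\sigma x'$, contrary to \eqref{mismatch}.

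Assume that some instance is not full. By (Q1), an atom shared by a full instance and a non-full one is $x$ or $x'$, and the other of these two atoms is outside $U$. Since $x\in U$, the shared atom is $x$. So the full and the non-full instances form a split, a contradiction. Hence $U$ contains all atoms. \qed
\end{proof}

A regular system determines a network, whose vertices are the rows and whose cells are the instances. Every network arises in this way.

\begin{lemma}\label{lem:regular}
A connected regular system has an answer set iff its network fires.
\end{lemma}

\begin{proof}
Two instances that share an atom share a row, and an entire row is never quiet. So, for a proper closed set, no instance is full.

If $\Phi_y$ is unsatisfiable, give each row $v$ the word $\omega_{y(v)}$. A proper closed set would yield a model of $\Phi_y$, so there is none.

Conversely, suppose that the network does not fire, and take any interpretation. Let $y(v)=1$ if row $v$ has the word $\omega_1$, and $y(v)=0$ otherwise. Take a model of $\Phi_y$. From each row with a value word select position $0$ and the flags that are true in this model. From each other row select its unique quiet set. The selected atoms form a proper closed set. \qed
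\end{proof}

\begin{proof}[of Proposition~\ref{prop:rows}]
Part (I) is Lemma~\ref{lem:regular}. For (II), a system has an answer set iff each of its connected components does. A split of a connected system can be found in polynomial time: for each atom, test whether the instances remain connected through the other atoms. Split each component repeatedly until no piece has a split. The pieces partition the instances, so their number is at most linear. By Lemmas~\ref{lem:split}--\ref{lem:regular}, a component has an answer set iff one of its pieces is not regular or has a network that fires. \qed
\end{proof}

\subsection{Representing Computations by Detectors}\label{ssec:comp}

\begin{proposition}\label{prop:comp}
For every $L\subseteq\{0,1\}^*$ in $\Sig$ there is a detector with six types, Horn if $L$ is in {\rm NP}, such that
{\sc (I)} $L$ is polynomial-time many-one reducible to deciding whether a connected network fires, and
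{\sc (II)} whether a network fires is decidable in polynomial time with nonadaptive queries to $L$.
\end{proposition}

Choose a polynomial $p\ge1$ and a polynomial-time predicate $V$ such that $w\in L$ iff $\exists y\,\forall z\,V(w,y,z)$, where $y$ and $z$ range over $\{0,1\}^{p(|w|)}$. If $L$ is in NP, let $V$ ignore $z$. Take a deterministic one-tape machine $M$, with blank $\#$, that starts on the marker $\rhd$ of a tape
\[
 \cdots\#\ \rhd\ w\ (y_1,z_1)\cdots(y_k,z_k)\ \#\cdots
\]
and accepts iff $k=p(|w|)$ and $V(w,y,z)$ holds. We make the usual normalizations. The machine never erases the marker or writes another one. It finishes on the marker and stays there in its final state. When $k=p(|w|)$, its running time $T(|w|)$ depends only on $|w|$, is polynomially bounded, and is at least $|w|+k$. One can compute $T$ by running $M$.

Call $\#,\rhd,0,1$ and the four pairs of bits \emph{letters}. We simulate $M$ by a trellis automaton \cite{cgs}.

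\begin{lemma}\label{lem:trellis}
There are disjoint finite sets $Q_1,Q_2$, a subset $Q_+\subseteq Q_2$, a map $\delta:Q_1^2\cup Q_2^2\to Q_2$, and a map $h$ that sends single letters to $Q_1$ and longer strings to $Q_2$, with the following properties. For $n\ge2$,
\[
 h(a_1\cdots a_n)=\delta\big(h(a_1\cdots a_{n-1}),\,h(a_2\cdots a_n)\big).
\]
Furthermore, $h(u)\in Q_+$ iff
\[
 u=\#^s\rhd w\,(y_1,z_1)\cdots(y_k,z_k)\,\#^{s-|w|-k}
\]
with $k=p(|w|)$, $s\ge T(|w|)$ and $V(w,y,z)$.
\end{lemma}

\begin{proof}
View $M$ as a cellular automaton of radius one, in which the letter $\rhd$ carries the head in its initial state. For a string $u$ of length $2s+1$, let $g(u)$ be the content of its middle square after $s$ steps. This depends only on $u$. For $u$ of even length, let $g(u)$ be the pair of values of $g$ on its longest proper prefix and suffix. In both cases $g(u)$ is determined by those two values when $|u|\ge2$.

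Let $h(u)$ record $g(u)$, whether $|u|=1$, the first letter of $u$, and the transformation that $u$ induces on the states of a deterministic finite automaton for
$\#^*\rhd\{0,1\}^*(\{0,1\}^2)^*\#^*$.
These data are also determined by the data of the prefix and the suffix. This defines $\delta$ on the pairs that occur, and we extend it arbitrarily. Let $Q_+$ consist of the records in which the finite automaton accepts and $g(u)$ is the marker, scanned in the accepting state. \qed
\end{proof}

The detector has five unary types $\Leaf_a$, for $a\in\{\#,\rhd,0,1,?\}$, and a ternary type $\Node$. Its clauses fall into two groups with disjoint flags.

The \emph{structural} clauses use a flag $K_\tau$ for each type $\tau$, and four flags $A,B,C,E$. A cell of type $\tau$ with first argument $v$ contributes $K_\tau(v)$, and $\neg K_{\tau'}(v)$ for all $\tau'\ne\tau$. A cell $\Node(v,l,r)$ also contributes
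\[
 A(v)=y(l),\quad B(v)=y(r),\quad C(l)=y(v),\quad E(r)=y(v),\quad B(l)\leftrightarrow A(r).
\]
For a given marking $y$, each equation is a unit clause and the equivalence is a pair of Horn clauses.

The \emph{computational} clauses use a flag $S_q$ for each $q\in Q_1\cup Q_2$:
\[
\begin{array}{l@{\qquad}l}
 \Leaf_a(v),\ a\ne{?}: & S_{h(a)}(v);\\[2pt]
 \Leaf_?(v): & S_{h((y(v),0))}(v)\ \lor\ S_{h((y(v),1))}(v);\\[2pt]
 \Node(v,l,r): & S_q(l)\land S_{q'}(r)\to S_{\delta(q,q')}(v)\quad\text{for }(q,q')\in Q_1^2\cup Q_2^2,\\[2pt]
 & \neg S_q(v)\quad\text{for } q\in Q_+.
\end{array}
\]
If $L$ is in NP, we keep only the first disjunct in the second line. The detector is then Horn.

We call a network \emph{well-formed} if
\begin{itemize}
\item[(N1)] each vertex is the first argument of at most one cell;
\item[(N2)] each vertex is the second argument of at most one cell, and the third argument of at most one cell;
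\item[(N3)] whenever $\Node(v,l,r)$, $\Node(l,l',l'')$ and $\Node(r,r',r'')$ are cells, $l''=r'$.
\end{itemize}

\begin{lemma}\label{lem:struct}
A network that is not well-formed fires. In a well-formed network the structural clauses are satisfiable under every marking.
\end{lemma}

\begin{proof}
Two cells of different types with the same first argument conflict on a flag $K_\tau$. Two distinct $\Node$ cells with the same first argument differ in another argument. Marking the two vertices in that place differently gives a conflict on $A$ or $B$. If (N1) holds and (N2) fails, the two offending cells have different first arguments, and marking these differently gives a conflict on $C$ or $E$. If (N3) fails, mark $l''$ and $r'$ differently. Then $B(l)\leftrightarrow A(r)$ contradicts the unit clauses.

In a well-formed network, each structural variable is fixed by at most one unit clause and occurs in at most one equivalence. If both sides of an equivalence are fixed, they agree by (N3). \qed
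\end{proof}

In a well-formed network we inductively assign to some vertices a sequence of vertices, called the \emph{base}. If $\Leaf_a(v)$ is a cell, then $v$ is a \emph{leaf} with \emph{label} $a$, and its base is $(v)$. Suppose that $\Node(v,l,r)$ is a cell, and that $l$ and $r$ have bases, both of length one or both longer. Then the base of $v$ is the base of $l$ followed by the last entry of the base of $r$.

By (N1), a vertex has at most one base. In the inductive step, deleting the first entry of the base of $v$ gives the base of $r$. This is clear if $l$ and $r$ are leaves. Otherwise, by induction and (N3), the base of $l$ without its first entry and the base of $r$ without its last entry are both the base of $l''=r'$. The length of a base is at most the number of vertices, since it drops by one from $v$ to $l$. So all bases can be computed in polynomial time.

A vertex is a \emph{candidate with input $w$} if the labels of its base spell
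\begin{equation}\label{cand}
 \#^s\rhd w\ ?^k\,\#^{s-|w|-k},\qquad k=p(|w|),\quad s\ge T(|w|).
\end{equation}

\begin{lemma}\label{lem:cand}
A well-formed network fires iff it has a candidate whose input is in $L$.
\end{lemma}

\begin{proof}
Fix a marking $y$. Let $z$ assign a bit to every leaf labeled $?$, with $z=0$ in the Horn case. Replace each disjunction by the disjunct that $z$ selects. By induction, the least model of the resulting definite computational clauses makes $S_q(v)$ true iff $v$ has a base and $q=h(u)$. Here $u$ is the string of labels of the base, with $(y(x),z(x))$ in place of the label of each leaf $x$ labeled~$?$. By Lemmas~\ref{lem:trellis} and~\ref{lem:struct}, $\Phi_y$ is unsatisfiable iff, for every $z$, the predicate $V$ holds of the input of some candidate and the bits on its $?$-leaves.

Any two consecutive entries of a base are the second and third arguments of a cell. By (N2), a leaf therefore has at most one successor and at most one predecessor, taken over all bases. Starting from a $?$-leaf of a candidate and following predecessors to the first leaf labeled $\rhd$, we recover that leaf and the distance to it. Hence the $?$-leaves of a candidate are pairwise distinct. Moreover, two candidates that share a $?$-leaf have the same leaf labeled $\rhd$. Following successors shows that they have the same input and the same sequence of $?$-leaves.

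So the candidates fall into groups. Each group has one input and one sequence of distinct $?$-leaves, and the sequences of different groups are disjoint. If some input is in $L$, mark its sequence with a witness, and $\Phi_y$ is unsatisfiable. If no input is in $L$, then for every $y$ we can choose $z$ separately on each sequence so that $V$ fails for all groups. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:comp}]
Part (II) follows from Lemmas~\ref{lem:struct} and~\ref{lem:cand}. For (I), given $w$, let $a_1\cdots a_n$ be the string \eqref{cand} with $s=T(|w|)$. Take vertices $v_{i,j}$ for $1\le i\le j\le n$, with the cells $\Leaf_{a_i}(v_{i,i})$ and, for $i<j$, the cells $\Node(v_{i,j},v_{i,j-1},v_{i+1,j})$. This network is connected and well-formed. The vertex $v_{1,n}$ is a candidate, and every candidate has input $w$. \qed
\end{proof}

Theorem~\ref{thm:rich} is the composition of Propositions~\ref{prop:rows} and~\ref{prop:comp}.

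\begin{proof}[of Corollary~\ref{cor:ladner}]
If P${}\ne{}$NP, some language in NP is neither in P nor NP-hard under polynomial-time Turing reductions \cite{ladner}. Applying Theorem~\ref{thm:rich} to it gives (I).

For (II), given a Turing machine $N$, let $L_N$ consist of the satisfiable formulas $\psi$ such that $N$ halts on the empty input within $|\psi|$ steps. This language is NP-complete if $N$ halts, and empty otherwise. The machine $M$ for $L_N$ can be computed from $N$, and our templates can be computed from $M$. So a decision procedure would solve the halting problem. \qed
\end{proof}

\section{Relating Non-Plain Rule Heads to Constraint Satisfaction}\label{sec:heads}

We return to an arbitrary finite domain $D$ and an arbitrary finite set $\Gamma$ of templates. A program is \emph{$\Gamma$-headed} if it consists of rules \eqref{rule} in which $H$ is $\bot$, a plain atomic formula, or an instance of a member of $\Gamma$. The case $\Gamma=\emptyset$ is that of plain nondisjunctive programs, which the translation of Bartholomew and Lee covers.

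We write interpretations of a template $F(c_1,\dots,c_r)$ as tuples in $D^r$. A \emph{cyclic family} for $\Gamma$ consists of cyclic maps $f_a:D^n\to D$, one for each $a\in D$ and all of the same arity, such that
\begin{itemize}
\item[(C1)] $f_a(u_1,\dots,u_n)=a$ iff $u_1=\dots=u_n=a$;
\item[(C2)] if $F\in\Gamma$, $t$ is a model of $F$, and $u^1,\dots,u^n$ are models of $F^t$, then the tuple with entries $f_{t_i}(u^1_i,\dots,u^n_i)$ is a model of $F^t$.
\end{itemize}
Thus several models of a reduct can be merged into one that differs from $t$ wherever any of them does.

\begin{theorem}\label{thm:heads}
Let $\Gamma$ be a finite set of templates over a finite domain $D\supseteq\{0,1\}$, and consider $\Gamma$-headed programs.
{\sc (I)} If $\Gamma$ has a cyclic family, then checking whether an interpretation is stable is in {\rm P}, and stable model existence is {\rm NP}-complete.
{\sc (II)} Otherwise checking is {\rm coNP}-complete and existence is $\Sig$-complete.
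It is decidable which case holds.
\end{theorem}

We define a structure $\mathbb A$ on $D\times D$. The element $(a,u)$ has \emph{sort} $a$, and it is \emph{settled} if $u=a$. The relations are:
\begin{enumerate}
\item for each $a$, the set $\mathit{Sort}_a$ of elements of sort $a$, its subset $\mathit{Eq}_a=\{(a,a)\}$, and $\mathit{Ne}_a=\mathit{Sort}_a\setminus\mathit{Eq}_a$;
\item for all $a,a',a''$, the set of triples of these sorts in which the third element is settled whenever the first two are;
\item for each $a$, each $F\in\Gamma$ and each model $t$ of $F$, the set of tuples\\ $((a,u_0),(t_1,u_1),\dots,(t_r,u_r))$ such that $u_0\ne a$ or $(u_1,\dots,u_r)\models F^t$.
\end{enumerate}

\begin{lemma}\label{lem:cyclic}
$\Gamma$ has a cyclic family of arity $n$ iff $\mathbb A$ has a cyclic polymorphism of arity $n$.
\end{lemma}

\begin{proof}
Given a family, map $((a,u_1),\dots,(a,u_n))$ to $(a,f_a(u_1,\dots,u_n))$, and map all tuples of mixed sorts to one fixed element. This map is cyclic. On arguments of one sort, its value is settled iff all the arguments are. With (C2), it follows that it preserves every relation.

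Conversely, a cyclic polymorphism preserves the sorts, so it induces cyclic maps $f_a$. Relations of kind~3, with $u_0=a$, give (C2). The relation $\mathit{Eq}_a$ gives $f_a(a,\dots,a)=a$. Consider the sets $\{i:u_i\ne a\}$ for all tuples with $f_a(u_1,\dots,u_n)=a$. This collection is closed under rotation. By the relation of kind~2 with sorts $a,a,a$, it is closed under union. If it had a nonempty member, it would contain $\{1,\dots,n\}$, contrary to the preservation of $\mathit{Ne}_a$. This proves (C1). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:heads}]
By Lemma~\ref{lem:cyclic} and Section~\ref{ssec:csp}, it suffices to search for a cyclic family of one prime arity greater than $|D|^2$. This gives decidability. By the definition of a stable model, checking is in coNP and existence is in $\Sig$.

We say that a program makes $c$ \emph{exogenous} if it contains, for each $a\in D$, the rule with head $c=a$ whose body lists $\no c=a'$ for all $a'\ne a$. The reduct relative to a model $I$ then entails $c=I(c)$. Exogenous constants and rules with head $\bot$ can express the evaluation of any Boolean circuit. In particular, existence is NP-hard.

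\smallskip
(I) Let $I$ be a model of the program. We express the reduct as an instance of CSP$(\mathbb A)$. Each constant $c$ becomes a variable constrained by $\mathit{Sort}_{I(c)}$. For each implication \eqref{reduct}, take new variables $z_0,\dots,z_k$ of sort $0$, and require $\mathit{Eq}_0(z_0)$. By a relation of kind~2, require $z_i$ to be settled whenever $z_{i-1}$ and the constant of $A_i$ are. Finally require $H^I$ whenever $z_k$ is settled, using kind~3, or kind~2 with a repeated argument if $H$ is plain.

The solutions, restricted to the constants, are exactly the maps $c\mapsto(I(c),J(c))$ for models $J$ of the reduct. So $I$ is stable iff, for every $c$, adding $\mathit{Ne}_{I(c)}(c)$ makes the instance unsatisfiable. By Lemma~\ref{lem:cyclic} these tests take polynomial time. Hence checking is in P and existence is in NP.

\smallskip
(II) Now CSP$(\mathbb A)$ is NP-complete. Every relation of $\mathbb A$ fixes the sorts of its arguments. An instance that gives a variable two sorts is unsatisfiable and can be replaced by $\mathit{Eq}_0(x)\land\mathit{Ne}_0(x)$. So we may work with sorted variables.

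Let $\exists\mathbf e\,\forall\mathbf z\,\psi$ be a quantified Boolean formula. From $\psi$ and a value of $\mathbf e$ we can compute, in polynomial time, an instance $Y_{\mathbf e}$ of CSP$(\mathbb A)$ that is unsatisfiable iff $\forall\mathbf z\,\psi$ holds. After renaming, all $Y_{\mathbf e}$ take their variables from one sorted set $W$ of polynomial size. There are polynomially many well-sorted constraints $K$ over $W$. In polynomial time we can build a circuit with input $\mathbf e$ that has, for each $K$, an output $o_K$ telling whether $K$ belongs to $Y_{\mathbf e}$.

The program has exogenous constants for the inputs and gates of this circuit, and rules with head $\bot$ that force them to describe an evaluation. Its other constants are the members of $W$ and a constant $g$. It contains $\bot\ar\no g=1$, and for each $x\in W$ of sort~$a$ it contains
\begin{equation}\label{saturate}
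 \bot\ar\no x=a,\qquad\qquad x=a\ar g=1 .
\end{equation}
For each constraint $K$ other than a sort constraint it contains one rule:
\[
\begin{array}{l@{\qquad}rcl}
 \mathit{Eq}_a(x): & x=a&\ar& o_K=1;\\
 \mathit{Ne}_a(x): & g=1&\ar& o_K=1,\ x=a;\\
 \text{kind 2 on } (x,x',x''): & x''=a''&\ar& o_K=1,\ x=a,\ x'=a';\\
 \text{kind 3 on } (x_0,\dots,x_r): & F(x_1,\dots,x_r)&\ar& o_K=1,\ x_0=a.
\end{array}
\]
The program has exactly one model $I_{\mathbf e}$ for each value of $\mathbf e$. In it $g=1$, and every member of $W$ is equal to its sort.

A model $J$ of the reduct agrees with $I_{\mathbf e}$ on the circuit. If $J(g)=1$, then $J=I_{\mathbf e}$ by \eqref{saturate}. An interpretation $J$ that agrees with $I_{\mathbf e}$ on the circuit and has $J(g)\ne1$ satisfies the reduct iff $x\mapsto(I_{\mathbf e}(x),J(x))$ solves $Y_{\mathbf e}$. Thus $I_{\mathbf e}$ is stable iff $\forall\mathbf z\,\psi$ holds. This proves that existence is $\Sig$-hard. Taking $\mathbf e$ empty proves that checking is coNP-hard. \qed
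\end{proof}

\begin{corollary}\label{cor:translate}
{\sc (I)} If $\Gamma$ has a cyclic family, then $\Gamma$-headed programs can be translated in polynomial time into nondisjunctive programs with strong negation and auxiliary atoms, with a 1--1 correspondence between stable models and answer sets.
{\sc (II)} Otherwise, unless {\rm NP}${}={}${\rm coNP}, no polynomial-time translation into such programs preserves even the existence of a stable model.
\end{corollary}

\begin{proof}
For (I), encode interpretations by one bit for each equation $c=a$, and build a circuit that accepts exactly the codes of stable models. Make its inputs and gates exogenous Boolean constants, and use rules with head $\bot$ to force an accepting evaluation. A translation as in (II) would place a $\Sig$-complete problem in NP. \qed
\end{proof}

For Boolean relations the condition has an explicit form.

\begin{corollary}\label{cor:boolean}
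Let $D=\{0,1\}$, and let $\Gamma$ consist of finitely many atomic formulas $R(c_1,\dots,c_r)$ with distinct arguments. Case {\sc (I)} of Theorem~\ref{thm:heads} holds iff each $R$ is defined by a conjunction of formulas $c_i=0$, $c_i=1$, $c_i=c_j$ and $c_i\ne c_j$.
\end{corollary}

\begin{proof}
Condition (C1) forces $f_0$ to be disjunction and $f_1$ to be conjunction. So (C2) says that, for each $t\in R$, the \emph{difference sets} $\{i:u_i\ne t_i\}$ with $u\in R$ are closed under union. The listed conjunctions have this property.

Conversely, assume the property. The empty relation is defined by $c_1=0\land c_1=1$, so let $t\in R$. Let $u,u'\in R$ have difference sets $S,S'$ relative to $t$. Relative to $u$, the tuples $t$ and $u'$ have difference sets $S$ and $S\triangle S'$. Hence some tuple of $R$ differs from $u$ on $S\cup S'$, and so from $t$ on $S'\setminus S$. The difference sets relative to $t$ are therefore closed under union and difference. This means that they are the unions of certain disjoint blocks. Equalities and disequalities within each block, and fixed values outside the blocks, define $R$. \qed
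\end{proof}

So the head $c_1\oplus c_2\oplus c_3=0$ gives a $\Sig$-complete problem, although parity constraints are classically tractable.

\begin{example}
Let $D$ be linearly ordered, and let $\Gamma$ consist of $c_1\le c_2$. Suppose that there is a cyclic family, and take a nonconstant $\mathbf u\in D^n$. For $a\le a'$, applying (C2) to $t=(a,a')$ and the pairs $(u_i,u_i)$ gives $f_a(\mathbf u)\le f_{a'}(\mathbf u)$. So $a\mapsto f_a(\mathbf u)$ is monotone and has a fixed point, contrary to (C1). Hence this head is in case~(II).
\end{example}

\begin{example}
Let $\Gamma$ consist of the formulas $c_1=\sigma(c_2)$ for all permutations $\sigma$ of $D$. Take a prime $n>|D|$. Permutations of $D$ and rotations act on the pairs $(a,\mathbf u)$ with $\mathbf u\in D^n$ and $\mathbf u\ne(a,\dots,a)$. On one pair from each orbit let $f_a(\mathbf u)$ be an entry of $\mathbf u$ other than $a$. Extend this definition so that it commutes with permutations and ignores rotations, and put $f_a(a,\dots,a)=a$.

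The extension is consistent. Indeed, if $\sigma$ combined with a nontrivial rotation fixes $\mathbf u$, then raising to the power $|D|!$ shows that $\mathbf u$ is constant. So whenever $\sigma$ combined with any rotation fixes $\mathbf u$, it fixes every entry. We obtain a cyclic family, and these heads are in case~(I).
\end{example}

\section{Relating to Earlier Classifications}\label{sec:related}

The closest classification for answer sets is that of Truszczy\'nski~[2011], which refines the results of Eiter and Gottlob~[1995]. It restricts the numbers of head, positive and negative literals in a single rule, and finds that existence is in P, NP-complete or $\Sig$-complete. Schaefer-style classifications are also known for unique satisfiability \cite{juban}, minimal models \cite{kk} and default logic \cite{chs}. Theorem~\ref{thm:rich} shows that, unless P${}={}$NP, no finite classification exists for arbitrary templates with strong negation.

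Classes that contain a representative of every problem in NP were found by Feder and Vardi~[1998] among extensions of their logic MMSNP. Failures of dichotomy are also known for constraint satisfaction over infinite domains \cite{bg,bbhs} and for description logics with functional roles \cite{lw}. Section~\ref{ssec:comp} borrows two ideas from the work of Feder and Vardi and of Lutz and Wolter: malformed inputs are made trivial, and marks are used to tell vertices apart. The new step is Section~\ref{ssec:rows}, which carries the construction down to two-valued unknowns under arbitrary substitutions.

Theorem~\ref{thm:heads} relies on the algorithms of Bulatov and Zhuk, and its hardness part uses the saturation technique of Eiter and Gottlob. The equalities and disequalities in Corollary~\ref{cor:boolean} correspond to the synonymity rules of causal logic, which were translated into logic programs in \cite{flly}. Bartholomew and Lee~[2019] exclude a modular, signature-preserving translation of arbitrary formulas into plain ones. Corollary~\ref{cor:translate} instead concerns all polynomial-time translations of ground programs into nondisjunctive ones.

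\section{Conclusion}

The functional view makes programs with strong negation look like Boolean constraint satisfaction problems. We showed that their templates nevertheless realize every polynomial-time Turing degree in NP and, with disjunction, in $\Sig$. When templates over a finite domain are used as heads of ordinary rules, only two complexities remain, and cyclic families separate them.

Two cases are not settled here. The proof of Theorem~\ref{thm:rich} depends on the symmetric view of predicates, since an atom of value $0$ must be derived and can pass a derivation on. We do not know whether the theorem holds for templates without strong negation. The hardness proof of Theorem~\ref{thm:heads} uses positive bodies, so it does not classify causal theories, whose bodies correspond to negated formulas.

\end{document}
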